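# Two Blocks per User Suffice to Learn a Logistic Click Model with User Intercepts under Unknown Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system reacts to earlier clicks and to user traits that are missing from its logs. We ask when item scores can still be learned from short sessions, in a logistic click model where each user has an arbitrary unobserved intercept. For sessions of any fixed length, this model is known not to be point-identified. We show that the obstruction disappears if each user stays until a second click, thereby completing two blocks of skips followed by a click. A randomized rule selects one impression from the two blocks. At the true scores its label is an exactly fair coin, whatever the intercept and the recommender. For a finite catalog and i.i.d. users, this gives identification and root-$n$ estimation under a connectivity condition alone. If display probabilities stay within a constant factor of a known reference, and scores and click odds are bounded, we obtain squared error $O(\log|\mathcal H|/n)$ for any finite score class $\mathcal H$, however rare clicks are. A one-pass algorithm then attains the minimax rate $M/n$ for $M$ item scores. Both guarantees tolerate bots. With one block per user the minimax error is polynomially larger, and with a fixed number of impressions even the order of the items is not identified.

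## 1 Introduction

Burashnikova et al. [2021; 2022] train a recommender, `SAROS`, on blocks made of skipped items followed by a click. They keep the users whose number of blocks lies between two thresholds $b$ and $B$. Their analysis concerns the minimization of a pairwise block loss, and it supposes that learning does not affect what is displayed. It leaves open whether blocks reveal the true preferences once the system reacts to its users, and how large $b$ must then be. Only a small answer is useful, since users of their largest collection click 2.4 times on average.

The known theory is discouraging. Give each user an unknown intercept in a logistic click model, and let the displayed items depend on that intercept and on past clicks. Bonhomme, Dano and Graham [2023; 2025] prove that the scores are then not point-identified from any fixed number of impressions per user, and that no informative moment condition is robust to such feedback.

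We show that counting a session in blocks, instead of impressions, reverses this conclusion.

- **An exact identity.** Two completed blocks yield a labeled example whose label, at the true scores, is a fair coin under every feedback mechanism (Lemma 1). For i.i.d. users and a connected finite catalog, the scores are therefore identified and estimable at the root-$n$ rate, even if the recommender is deterministic (Theorem 1).
- **Optimal rates in closed loop.** Under an overlap condition and bounded scores, any finite class is learned at the usual supervised rate, and $M$ item scores are learned in one pass (Theorems 2 and 3). Users need not be i.i.d., and some records may be corrupted. Without corruption, a larger constant number of blocks gives a one-pass method for linear scores (Theorem 4).
- **The threshold is $b=2$.** One block per user rules out the parametric rate, and a fixed number of impressions rules out consistent ranking (Theorem 5).

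To our knowledge, these are the first exact moment conditions and root-$n$ estimators for the fixed-effects logit model with unrestricted feedback and a bounded number of clicks per user. Unobserved heterogeneity is a scalar throughout. Any further personalization must go through observed side information.

## 2 Framework and Problem Setting

### 2.1 Learning Objective

The items are $1,\dots,M$. A *block* is a possibly empty run of skips followed by one click. We cut sessions into *rounds* of two consecutive blocks and process rounds $j=1,\dots,n$ in order. The index $j$ is dropped when one round is considered.

A round starts with observed side information $\xi$, such as a profile or earlier clicks, and an unobserved click propensity $\lambda>0$. At step $t$ the system shows an item $x_t$, and the user clicks ($y_t=1$) or skips ($y_t=0$). Let $\tau_l$ be the time of the $l$-th click.

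The $\sigma$-field $\mathcal F_t$ contains everything up to step $t$, observed or not: earlier rounds, $\xi$, $\lambda$, the state of the recommender, and the random numbers used so far by the learner. We write $\mathbb P_0,\mathbb E_0$ for conditioning on $\mathcal F_0$.

**Assumption 1.** The user stays until the end of the round, and $p_t=\mathbb P(y_t=1\mid\mathcal F_{t-1},x_t)$ satisfies
$$\frac{p_t}{1-p_t}=\lambda\exp\big(f^*(\xi,x_t)+e_t\big),\qquad -R\le f^*\le0,\qquad |e_t|\le\beta\le1 .$$

The law of $x_t$ given $\mathcal F_{t-1}$ is left free. It may depend on $\lambda$, on $f^*$, on all earlier clicks and on the learner's current weights. The term $e_t$ accounts for drift or misspecification, and $\beta=0$ is the exact model.

The requirement to stay is met if users leave after a personal number of clicks that is fixed before the session. That number may be unobserved and correlated with $\lambda$. The model is symmetric in clicks and skips, so Theorems 1 and 2 have mirror versions for users who leave after a personal number of skips.

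The next assumption is not needed for Lemma 1 or Theorem 1.

**Assumption 2.** Each round has an observed, $\mathcal F_0$-measurable distribution $\nu$ on items such that $\nu(i)/\Gamma\le\mathbb P(x_t=i\mid\mathcal F_{t-1})\le\Gamma\nu(i)$ for all $i,t$.

It holds, for example, for any softmax policy with bounded scores over a logged candidate set. The display probabilities themselves remain unknown.

Scores matter only up to a constant, so we measure the error of $f$ by
$$\mathcal L_j(f)=\operatorname{Var}_{i\sim\nu_j}\big(f(\xi_j,i)-f^*(\xi_j,i)\big).$$
By Markov's inequality, the probability that two items drawn from $\nu_j$ have true scores at least $\Delta$ apart and are misordered by $f$ is at most $2\mathcal L_j(f)/\Delta^2$.

To model bots and early departures, an adversary may overwrite the record of a round after seeing it. Let $Q$ be the expected number of overwritten rounds. If at most $B$ blocks are kept per user, a bot contributes at most $B/2$ to $Q$. An abandoned round contributes one.

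Unless stated otherwise, $c,C>0$ depend only on $R$ and $\Gamma$ and may change from line to line.

### 2.2 Algorithm `TOSS`

The pairwise block loss can learn the wrong order under these assumptions. Take two items, each clicked with probability $1/2$. Show item 1 with probability $3/4$ at the start of each block, and choose uniformly afterwards. Given $k\ge1$ skips, the clicked item is uniform and independent of them, while the expected share of item 1 among the skips is $\frac12+\frac1{4k}$. Up to a constant, the expected unregularized block loss is therefore
$$A\log(1+e^{\theta_1-\theta_2})+A'\log(1+e^{\theta_2-\theta_1}),\qquad A>A'>0 .$$
Its minimizers rank item 2 first. By continuity they still do so when item 1 is slightly better, however many blocks each user provides.

Our rule, *two-block skip sampling* (`TOSS`), also uses the skips that come after a click. It takes weights $w\in(0,1]^M$ fixed at the start of the round.

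1. Give each skip $t<\tau_2$ the key $V_t/w(x_t)$, where $V_t$ is a fresh uniform variable on $[0,1]$.
2. If no key is at most 1, output $S=0$. Otherwise let $J$ be the skip with the smallest key.
3. If $J<\tau_1$, output $(X,S)=(x_J,-1)$. If $J>\tau_1$, output $(X,S)=(x_{\tau_1},+1)$.

The output is thus the impression at time $t^\circ=\min(J,\tau_1)$, with its own label. Terms multiplied by $S$ are read as zero when $S=0$.

We also need a potential. Write $\langle\cdot\rangle$ for the average under $\nu$, and let $\rho\in(0,1]$ be a constant chosen in Lemma 2. For $\delta\in\mathbb R^M$, set
$$\Phi(\delta)=\min_{a_-,a_+\in\mathbb R}\ \big\langle(\delta-a_+)_+^2+(a_--\delta)_+^2\big\rangle+\rho\,(a_+-a_-)^2 .$$
At a minimizer put $h_+=(\delta-a_+)_+$, $h_-=(a_--\delta)_+$, $h=h_+-h_-$ and $W=a_+-a_-$. The first-order conditions are
$$\langle h_+\rangle=\langle h_-\rangle=\rho W. \tag{1}$$
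They give $\min\delta\le a_-\le a_+\le\max\delta$, so $|h|\le\max\delta-\min\delta$. Since $\langle h\rangle=0$ and $\delta-h\in[a_-,a_+]$, we also have
$$a_-\le\langle\delta\rangle\le a_+,\qquad \Phi=\langle h^2\rangle+\rho W^2\ge\tfrac\rho2\operatorname{Var}_\nu(\delta). \tag{2}$$
Adding a constant to $\delta$ changes neither $\Phi$ nor $h$.

We study three variants. The first and the third use no side information.

- **`TOSS`$_m$ (moments).** Choose $\hat w\in\mathcal W=[e^{-R}/2,\,1/2]^M$ to minimize $\max_i\big|\sum_jS_j\mathbf 1\{X_j=i\}\big|$, using the same uniforms for all $w$. Return $\hat f=\log\hat w$.
- **`TOSS`$_t$ (tournament).** Let $\mathcal H$ be a finite class of scores with values in $[-R,0]$. Compute $(X^f_j,S^f_j)$ with $w=e^{f(\xi_j,\cdot)}$, and let $h_j^{f,g}$ be the function $h$ of $\delta=(f-g)(\xi_j,\cdot)$ under $\nu_j$. Return
$$\hat f\in\arg\min_{f\in\mathcal H}\max_{g\in\mathcal H}D(f,g),\qquad D(f,g)=\sum_{j}\log\big(1-\eta S_j^fh_j^{f,g}(X_j^f)\big).$$
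- **`TOSS`$_s$ (sequential).** Start from $\theta=0\in\mathbb R^M$. In round $j$, use $w=\exp(\theta-\max\theta)$ and add $\eta_jS$ to $\theta_X$. Then clip all coordinates to $[\bar\theta-R,\bar\theta+R]$, where $\bar\theta$ is their mean before clipping. The cost is $O(1)$ per impression and $O(M)$ per round.

### 2.3 Convergence Analysis

Put $z=1/\lambda$ and $r_t=w(x_t)\exp(-f^*(\xi,x_t)-e_t)$. Assumption 1 becomes
$$(1-p_t)\,w(x_t)=z\,r_t\,p_t. \tag{3}$$
Let $u_t$ and $d_t$ be the probabilities of $\{t^\circ=t,S=+1\}$ and $\{t^\circ=t,S=-1\}$ given $(\mathcal F_{t-1},x_t)$. The central lemma compares them without reference to $\lambda$.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $\mathcal F_0$-measurable numbers $0<m_-\le m_+$ satisfy*
$$m_-\le\frac{\mathbb E[r_tp_t\mid\mathcal F_{t-1}]}{\mathbb E[p_t\mid\mathcal F_{t-1}]}\le m_+\qquad\text{for all }t\le\tau_2 .$$
*Then $m_-d_t\le r_tu_t\le m_+d_t$ for all $t$. In particular, if $\beta=0$ and $w\propto e^{f^*(\xi,\cdot)}$, then $u_t=d_t$. In that case, given $S\neq0$, the label $S$ is a fair coin independent of $(\mathcal F_0,X)$.*

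*Proof.* For $s\in(0,1]$, call a skip *$s$-marked* if its key is at most $s$. By (3), given $(\mathcal F_{t-1},x_t)$, step $t$ is an $s$-marked skip with probability $szr_tp_t$.

Let $\sigma<\tau_2$ be a stopping time and let $s$ be $\mathcal F_\sigma$-measurable. The *race at level $s$* ends at the first time $\sigma'>\sigma$ that is a click or an $s$-marked skip. Summing over the values of $\sigma'$ gives
$$\mathbb P(y_{\sigma'}=0\mid\mathcal F_\sigma)=sz\,\mathbb E\Big[\sum_{\sigma<t\le\sigma'}r_tp_t\,\Big|\,\mathcal F_\sigma\Big]=sz\,\mathbb E[r_{\sigma'}y_{\sigma'}\mid\mathcal F_\sigma]. \tag{4}$$
Likewise $\mathbb P(y_{\sigma'}=1\mid\mathcal F_\sigma)=\mathbb E[\sum_{\sigma<t\le\sigma'}p_t\mid\mathcal F_\sigma]$. The two probabilities add up to one, and their ratio lies in $[szm_-,szm_+]$. Hence
$$\frac1{1+szm_+}\le\mathbb P(y_{\sigma'}=1\mid\mathcal F_\sigma)\le\frac1{1+szm_-}. \tag{5}$$

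On $\{\tau_1<t\}$ we have $u_t=d_t=0$. On $\{\tau_1\ge t\}$, let $K$ be the minimum of 1 and of the keys before time $t$.

Step $t$ is selected with label $+1$ exactly when it is a click and the second block contains a $K$-marked skip. By (5),
$$p_t\frac{Kzm_-}{1+Kzm_-}\le u_t\le p_t\frac{Kzm_+}{1+Kzm_+}. \tag{6}$$

Step $t$ is selected with label $-1$ exactly when it is a skip with some key $s<K$, and no $s$-marked skip occurs in the rest of the first block or in the second block. The key has density $w(x_t)$ on $[0,1]$. Applying (5) twice, the last condition has conditional probability between $(1+szm_+)^{-2}$ and $(1+szm_-)^{-2}$. Since $\int_0^K(1+szm)^{-2}ds=K/(1+Kzm)$, equation (3) gives
$$p_t\frac{Kzr_t}{1+Kzm_+}\le d_t\le p_t\frac{Kzr_t}{1+Kzm_-}. \tag{7}$$

Comparing (6) with (7) proves the inequalities. For the last claim, $r_t$ is constant and we take $m_-=m_+=r_t$. ∎

Conversely, fairness characterizes the true scores. Define the *click graph* by drawing an edge $i\to i'$ when $\mathbb P(x_{\tau_1}=i,\ x_{\tau_2}=i')>0$.

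**Theorem 1.** *Let the rounds be i.i.d., without side information or corruption, and let Assumption 1 hold with $\beta=0$. Draw the uniforms independently of the rounds. If the click graph is strongly connected, then the law of the observed round determines $f^*$ up to an additive constant. Moreover, `TOSS`$_m$ satisfies*
$$\mathbb E\max_{i,i'}\big|\hat f(i)-\hat f(i')-f^*(i)+f^*(i')\big|=O(n^{-1/2}),$$
*with a constant that depends on the instance.*

*Proof.* For $w\in\mathcal W$ let $\Psi_i(w)=\mathbb E[S\mathbf 1\{X=i\}]$. The map $\Psi$ depends only on the law of the observed round, and $\Psi(e^{f^*}/2)=0$ by Lemma 1.

Fix $w$ and set $r=we^{-f^*}$, $m=\max r$ and $g=m-r\ge0$. All values of $r$ lie in $[e^{-R}/2,e^R/2]$, and we may take $m_+=m$. Consider an edge $i\to i'$ and a time $t\le\tau_1$ with $x_t=i$. With $k=Kz$, inequality (7) gives
$$d_t\ge p_t\,\frac{k\,(m-g(i))}{1+km}.$$

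If $y_t=1$, run the race at level $K$ from time $t$. Given $\mathcal F_t$, let $\pi$ be the probability that it ends with a click, and $\pi'$ the probability that it ends with a click on $i'$. By (4), $1-\pi\le k(m\pi-g(i')\pi')$, that is,
$$1-\pi\le\frac{k\,(m-g(i')\pi')}{1+km}.$$
Now $u_t=\mathbb E[y_t(1-\pi)\mid\mathcal F_{t-1},x_t]$. Summing over $t$, and evaluating $k$ and $\pi'$ at $t=\tau_1$, we get
$$\Psi_i(w)\le\mathbb E\Big[\mathbf 1\{x_{\tau_1}=i\}\,\frac{k}{1+km}\,\big(g(i)-g(i')\pi'\big)\Big].$$

We have $k/(1+km)\le2e^R$. Also, given the round and $\lambda$, all keys exceed 1 with probability at least $2^{-\tau_2}$. On that event $k=z$ and the race ends at $\tau_2$. Thus
$$\Psi_i(w)\le2e^Rg(i)-c_{ii'}\,g(i'),\qquad c_{ii'}=\mathbb E\Big[\mathbf 1\{x_{\tau_1}=i,x_{\tau_2}=i'\}\frac{2^{-\tau_2}z}{1+ze^R}\Big]>0 .$$
Start from an item with $g=0$ and follow paths of the graph. This yields $\max g\le C_0\|\Psi(w)\|_\infty$, with $C_0$ independent of $w$. So the oscillation of $\log w-f^*$ is at most $2e^RC_0\|\Psi(w)\|_\infty$, which proves identification.

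The output $(X,S)$ depends on the round only through $x_{\tau_1}$ and $2M$ numbers: the smallest $V_t$ among the skips of each item in each block, set to 2 if there is none. Each event $\{X=i,S=\pm1\}$ is a Boolean combination of the value of $x_{\tau_1}$ and of $O(M^2)$ linear inequalities in these numbers. As $w$ varies, these events form a VC class. The empirical version of $\Psi$ therefore satisfies $\mathbb E\sup_w\|\hat\Psi(w)-\Psi(w)\|_\infty=O(n^{-1/2})$ [van der Vaart and Wellner, 1996]. Finally, $\|\Psi(\hat w)\|_\infty\le2\sup_w\|\hat\Psi(w)-\Psi(w)\|_\infty$. ∎

Theorem 1 needs no exploration and no moment condition on $\lambda$. An "item" may be any finitely valued covariate, including a display position or a lagged response, provided that the graph is strongly connected.

For finite-sample bounds in closed loop, we need a direction of progress that is valid for all policies at once. The function $h$ supplies one. Let $\omega=\min(1,1/\lambda)$. This weight equals 1 for all $\lambda\le1$, and it only discounts users who click on almost everything.

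**Lemma 2.** *There are $\rho,c_1,C>0$, depending only on $R$ and $\Gamma$, with the following property. Under Assumptions 1 and 2, if $w\in[e^{-2R},1]^M$ and $\delta=\log w-f^*(\xi,\cdot)$, then*
$$\mathbb E_0[-Sh(X)]\ge c_1\omega\Phi(\delta)-C\beta^2,\qquad\mathbb E_0[S^2h(X)^2]\le C\omega\Phi(\delta).$$

*Proof.* The constants below do not depend on $\rho$. We consider only items in the support of $\nu$.

Let $G=\Gamma e^{R+2}$, and let $\mathcal P$ be the set of distributions $\pi$ with $\nu/G\le\pi\le G\nu$. At each step the click probabilities of two items differ by a factor of at most $e^{R+2}$. So the law of $x_t$ given $\mathcal F_{t-1}$ and $y_t=1$ lies in $\mathcal P$, and Lemma 1 applies with
$$m_+=e^{\beta}\max_{\pi\in\mathcal P}\mathbb E_\pi e^{\delta},\qquad m_-=e^{-\beta}\min_{\pi\in\mathcal P}\mathbb E_\pi e^{\delta}.$$
Both numbers lie in $[c,C]$.

*Frequency of each item.* We claim that $c\,\omega\nu(i)\le\mathbb P_0(X=i,S=1)\le C\omega\nu(i)$.

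For the upper bound, the first click falls on $i$ with probability at most $G\nu(i)$. By (5), the second block then contains a 1-marked skip with probability at most $C\omega$.

For the lower bound, take $s=\min(1,\lambda)$, so that $sz=\omega$. With probability at least $G^{-1}\nu(i)/(1+\omega m_+)$, the first block has no $s$-marked skip and ends on $i$. The second block then has an $s$-marked skip with probability at least $\omega m_-/(1+\omega m_-)$.

*Bias of each label.* Let $\ell(i)=\log[\mathbb P_0(X=i,S=-1)/\mathbb P_0(X=i,S=1)]$. Summing Lemma 1 over $t$ gives
$$\delta(i)-\beta-\log m_+\le\ell(i)\le\delta(i)+\beta-\log m_-. \tag{8}$$
In particular $|\ell|\le C$, so $\mu(i)=\mathbb P_0(X=i,S\ne0)$ also lies between $c\,\omega\nu(i)$ and $C\omega\nu(i)$. This proves the second inequality of the lemma.

Put $v_+=a_+-\langle\delta\rangle$ and $v_-=\langle\delta\rangle-a_-$. By (2) they are nonnegative, and their sum is $W$. For $|x|\le3R$ we have $e^x-1\le Cx_+-c(-x)_+$. Using (1) and $\langle(a_+-\delta)_+\rangle\ge v_+$, we obtain
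$$\log m_+-a_+\le\beta+\max_{\pi\in\mathcal P}\mathbb E_\pi[e^{\delta-a_+}-1]\le\beta+C\rho W-cv_+ .$$
Similarly, Jensen's inequality gives
$$a_--\log m_-\le\beta+\max_{\pi\in\mathcal P}\mathbb E_\pi[a_--\delta]\le\beta+C\rho W-cv_- .$$
By (8), wherever $\pm h(i)>0$,
$$\pm\ell(i)\ge\big(|h(i)|+cv_\pm\big)-\big(C\rho W+2\beta\big).$$

*Summation.* We have $\mathbb E_0[-Sh(X)]=\sum_i\mu(i)h(i)\tanh(\ell(i)/2)$. For $0\le x\le C$ and $y\ge0$, $\tanh\frac{x-y}2\ge cx-\frac y2$. Together with (1), this yields
$$\mathbb E_0[-Sh(X)]\ge c\,\omega\big(\langle h^2\rangle+\rho W^2\big)-C\omega\rho W(\rho W+\beta)\ge(c-C\rho)\,\omega\Phi-C\beta^2 .$$
It remains to choose $\rho$ small. ∎

The next two theorems assume no independence between rounds.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $f^*\in\mathcal H$. For a suitable $\eta$ depending only on $R$ and $\Gamma$, `TOSS`$_t$ satisfies*
$$\mathbb E\,\frac1n\sum_{j=1}^n\omega_j\mathcal L_j(\hat f)\le C\Big(\frac{\log|\mathcal H|+Q}{n}+\beta^2\Big).$$

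*Proof.* Let $D$ be computed from the original records and $\tilde D$ from the overwritten ones. Take $\eta\le1/(4R)$. Then every variable $Z=-\eta S_j^fh_j^{f,g}(X_j^f)$ has $|Z|\le1/2$, and each overwritten round changes $D$ by at most $\log3$.

First let $f=f^*$. By (8), $|\ell|\le2\beta$, so $\mathbb E_0Z\le\beta\,\mathbb E_0|Z|$. Since $\sqrt{1+Z}\le1+Z/2-Z^2/16$ and $\beta|Z|/2\le Z^2/16+\beta^2$, we get $\mathbb E_0\sqrt{1+Z}\le1+\beta^2$. Iterating over rounds, $\mathbb Ee^{D(f^*,g)/2}\le e^{n\beta^2}$. Summing over $g$ and applying Jensen's inequality,
$$\mathbb E\max_gD(f^*,g)\le2\log|\mathcal H|+2n\beta^2. \tag{9}$$

Next let $g=f^*$, and write $\Phi_j(f)$ for the potential of $(f-f^*)(\xi_j,\cdot)$. Since $(1+Z)^{-1}\le1-Z+2Z^2$, Lemma 2 gives, for $\eta$ small enough,
$$\mathbb E_0(1+Z)^{-1}\le\exp\big(-c\,\omega_j\Phi_j(f)+C\beta^2\big).$$
The same iteration yields
$$\mathbb E\max_f\Big[c\sum_j\omega_j\Phi_j(f)-D(f,f^*)\Big]\le\log|\mathcal H|+Cn\beta^2. \tag{10}$$

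By the definition of $\hat f$, $\tilde D(\hat f,f^*)\le\max_g\tilde D(f^*,g)$. Hence $\mathbb ED(\hat f,f^*)\le\mathbb E\max_gD(f^*,g)+2Q\log3$. Combine this with (9), (10) and (2). ∎

The bound depends neither on $M$ nor on how small the $\lambda_j$ are. An infinite class is handled by passing to a net in the supremum norm and adding its mesh to $\beta$. The tournament may be expensive to compute. For item scores, one sequential pass is enough.

**Theorem 3.** *Let Assumptions 1 and 2 hold without side information, with $\nu$ uniform and all $\lambda_j\le1$. With $\eta_j=M/(c_1(j+1))$, the last iterate of `TOSS`$_s$ satisfies*
$$\mathbb E\,\mathcal L(\theta^n)\le C\Big(\frac{M+Q}n+\beta^2\Big).$$

*Proof.* Clipping does not increase $\Phi(\theta-f^*)$. Indeed, let $\delta=\theta-f^*$ before clipping. Each number $f^*(i)+\langle\delta\rangle$ lies in $[\bar\theta-R,\bar\theta+R]$. So clipping moves $\delta(i)$ toward $\langle\delta\rangle$ without crossing it. By (2), the distance from $\delta(i)$ to $[a_-,a_+]$ cannot grow.

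Write $\Phi_j=\Phi(\theta^j-f^*)$. Keep $a_\pm$ fixed during an update. The squared distance to an interval has a 2-Lipschitz derivative, so
$$\Phi_j\le\Phi_{j-1}+\frac{2\eta_j}MSh(X)+\frac{\eta_j^2}M .$$
Overwriting changes $Sh(X)$ by at most $6R$. Let $Q_j$ be the probability that round $j$ is overwritten. The weights lie in $[e^{-2R},1]$, so Lemma 2 gives
$$\mathbb E\Phi_j\le\frac{j-1}{j+1}\,\mathbb E\Phi_{j-1}+\frac{CM}{(j+1)^2}+\frac{C(\beta^2+Q_j)}{j+1}.$$
Multiplying by $j(j+1)$ and summing, $n(n+1)\mathbb E\Phi_n\le Cn(M+Q+n\beta^2)$. We conclude by (2). ∎

A one-pass method also exists for linear scores, at the price of rounds with a larger constant number $b$ of blocks. Let $\phi(i)\in\mathbb R^d$ be features observed at the start of the round and centered under $\nu$. Let $\mathrm N^l$ be the set of skip times in block $l$. With $w=e^{\theta^\top\phi}$, define
$$g(\theta)=\frac1{\tau_3}\sum_{l=4}^{b-1}\Big[\sum_{t\in\mathrm N^l}w(x_t)\phi(x_t)-\phi(x_{\tau_l})\sum_{t\in\mathrm N^{l+1}}w(x_t)\Big].$$
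The first three blocks serve only to set the scale.

**Theorem 4.** *Let Assumptions 1 and 2 hold for rounds of $b$ blocks, with $\beta=Q=0$ and $\lambda_j\le1$. Suppose that:*

- *in each round, $f^*(\xi,\cdot)-\theta^{*\top}\phi$ is constant;*
- *$\theta^*$ lies in a known compact convex set $\Theta$ on which $|\theta^\top\phi|\le R$;*
- *$\|\phi\|^2\le\Lambda$ and $\mathbb E[\langle\phi\phi^\top\rangle\mid\text{earlier rounds}]\succeq I_d$.*

*There are $b$ and $c_2$, depending only on $R$ and $\Gamma$, such that the iterates*
$$\theta^j=\operatorname{Proj}_\Theta\Big(\theta^{j-1}-\frac{g_j(\theta^{j-1})}{c_2(j+1)}\Big),\qquad\theta^0\in\Theta,$$
*satisfy $\mathbb E\|\theta^n-\theta^*\|^2\le C\Lambda/n$.*

*Proof.* Put $\delta=(\theta-\theta^*)^\top\phi$ and redefine $z=e^{-\langle f^*\rangle}/\lambda\ge1$. Then (3) holds with $r_t=e^{\delta(x_t)}$, and $c/z\le p_t\le C/z$. Summing (3) over a block gives, for any function $\psi$,
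$$\mathbb E\Big[\sum_{t\in\mathrm N^l}w(x_t)\psi(x_t)\,\Big|\,\mathcal F_{\tau_{l-1}}\Big]=z\,\mathbb E\big[(e^\delta\psi)(x_{\tau_l})\mid\mathcal F_{\tau_{l-1}}\big].$$
With $\delta_l=\delta(x_{\tau_l})$, it follows that
$$\mathbb E[(\theta-\theta^*)^\top g\mid\mathcal F_{\tau_3}]=\frac z{\tau_3}\,\mathbb E\Big[\sum_{l=4}^{b-1}\delta_l\big(e^{\delta_l}-e^{\delta_{l+1}}\big)\,\Big|\,\mathcal F_{\tau_3}\Big].$$

Let $H(x)=(x-1)e^x+1$. For $|x|,|y|\le2R$ we have $0\le H(x)\le Cx^2$ and
$$x(e^x-e^y)=\int_x^y(s-x)e^s\,ds+H(x)-H(y)\ge c(y-x)^2+H(x)-H(y).$$
The terms in $H$ telescope. Given the preceding blocks, each clicked item has a law in the set $\mathcal P$ from the proof of Lemma 2. Since $\langle\delta\rangle=0$, the conditional expectation of the sum is at least $(c(b-4)-C)\langle\delta^2\rangle$. Fix $b$ so that this factor is at least 1. As $\mathbb E_0[z/\tau_3]\ge z/\mathbb E_0\tau_3\ge c_2$, we obtain $\mathbb E_0[(\theta-\theta^*)^\top g]\ge c_2\langle\delta^2\rangle$.

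Next, $\|g\|^2\le C\Lambda(\tau_b-\tau_3)^2/\tau_3^2$ and $\mathbb E[(\tau_b-\tau_3)^2\mid\mathcal F_{\tau_3}]\le Cz^2$. The bound $\mathbb P_0(\tau_3\le t)\le(Ct/z)^3$ gives $\mathbb E_0\tau_3^{-2}\le Cz^{-2}$. Thus $\mathbb E\|g\|^2\le C\Lambda$, and
$$\mathbb E\|\theta^j-\theta^*\|^2\le\frac{j-1}{j+1}\,\mathbb E\|\theta^{j-1}-\theta^*\|^2+\frac{C\Lambda}{(j+1)^2}.$$
We sum as in the proof of Theorem 3. ∎

## 3 Lower Bounds and Comparison

**Setting.** All instances in this section have i.i.d. users, no side information, uniform $\nu$, $\lambda\le1$ and $\beta=0$. They satisfy the click model and Assumption 2 with $R=\Gamma=2$. Theorem 3 therefore applies to each of them when two blocks are recorded. There is no corruption unless stated.

**Theorem 5.** *There are absolute constants $c,\alpha>0$ such that the following hold.*

*(a) With two blocks per user and $M\ge2$, every estimator has worst-case expected error at least $c\min(1,M/n)$, even if $\lambda=1$ is known and displays are uniform. With a corruption budget $4n/M\le Q\le n$, the error is also at least $cQ/n$.*

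*(b) With one block per user and $M=2$, every estimator has worst-case expected error at least $c\,n^{-(1-\alpha)}$.*

*(c) For $M=3$ and every $T$, there are two instances that order items 1 and 2 oppositely and give the same law to the first $T$ impressions and responses.*

*Proof of (a).* Group the items into $\lfloor M/2\rfloor$ pairs. Give one item of each pair the score $-\varepsilon$, where $\varepsilon\le1$, and all other items the score 0. Rounds have bounded expected length, so switching one pair changes the law of the sample by at most $Cn\varepsilon^2/M$ in Kullback–Leibler divergence. Each misordered pair contributes at least $\varepsilon^2/(2M)$ to $\mathcal L$. Assouad's lemma [Tsybakov, 2009] with $\varepsilon^2=c\min(1,M/n)$ gives the first bound.

For the second bound, compare $f^*=0$ with $f^*=-\mathbf 1_A$, where $|A|=\lfloor MQ/(4n)\rfloor$. Under $f^*=0$ a round has expected length 4, so it meets $A$ with probability at most $Q/n$. Couple the two instances so that they agree on all other rounds. The adversary can then turn the second instance into the first, while $\operatorname{Var}_\nu(\mathbf 1_A)\ge cQ/n$. ∎

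*Proof of (b).* Label the items $s=\pm1$ and fix an integer $m\ge1$. A user has a type $q$, uniform on the points $q_i=0.6+i/(10m)$, $1\le i\le m$. In the null instance, displays are uniform and both items are skipped with probability $q$. Let $L$ be the block length and $P_t$ the null probability of $L=t$. All expectations below are under the null.

*The alternative.* In instance $\varepsilon$, item $s$ has click odds $(1+s\varepsilon)(1-q)/q$. At step $t$ it is shown with probability
$$\frac{(1+s\psi_t(q))\,(1+s\varepsilon(1-q))}{2Z_t},\qquad Z_t=1+\varepsilon(1-q)\psi_t(q),$$
where $\psi_t=0$ for $t>m$. Given $q$, the likelihood ratio of a block against the null is
$$(1+s_L\varepsilon)\prod_{t\le L}\frac{1+s_t\psi_t}{Z_t}=1+\sum_{t\le L}s_t\big(\psi_t+\varepsilon\mathbf 1\{L=t\}\big)+O(\Delta^2),$$
provided that $\Delta=|\varepsilon|+\sum_t\max|\psi_t|\le0.01$. The observed likelihood ratio is the conditional expectation of this quantity given the block. Under the null the signs are fair, independent, and independent of $(q,L)$. So the $\chi^2$ divergence of one block satisfies
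$$\chi^2\le2\sum_t\mathbb E\Big[\mathbf 1\{L\ge t\}\big(\mathbb E[\psi_t\mid L]+\varepsilon\mathbf 1\{L=t\}\big)^2\Big]+C\Delta^4. \tag{11}$$

*Choice of $\psi_t$.* Let $\varrho=0.6^{-1/2}$. Define $\mu_i$ and $F_k$ by partial fractions and Taylor expansion:
$$F(\zeta)=\prod_{i=1}^m\frac{\varrho^2q_i-\zeta}{1/q_i-\zeta}=1-\sum_i\frac{\mu_i}{1-q_i\zeta}=\sum_{k\ge0}F_k\zeta^k .$$
The poles lie outside the circle $|\zeta|=\varrho$, and on that circle $|F|=\prod_i\varrho q_i$. Parseval's identity gives
$$\sum_k0.6^{-k}F_k^2\le0.82^m .$$
We have $|\varrho^2q_l-1/q_i|\le1$ and $|1/q_l-1/q_i|\ge|l-i|/(10m)$. Computing residues, we get
$$|\mu_i|\le\frac{(10m)^{m-1}}{(i-1)!\,(m-i)!}\le(20e)^m .$$

For $t\le m$ set
$$\psi_t(q_i)=-\frac{\varepsilon\,mP_t\,\mu_i}{q_i^{t-1}(1-q_i)} .$$
Then $\Delta\le|\varepsilon|A^m$ for an absolute constant $A\ge10$. On $\{L=t+k\}$, Bayes' rule gives
$$\mathbb E[\psi_t\mid L]+\varepsilon\mathbf 1\{L=t\}=\varepsilon P_tF_k/P_{t+k}.$$
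Since $P_{t+k}\ge0.6^kP_t$, the $t$-th expectation in (11) is at most $\varepsilon^2P_t\,0.82^m$. The terms with $t>m$ add up to at most $\varepsilon^20.7^m$.

*Conclusion.* Take $|\varepsilon|=A^{-3m}$. Then $\Delta\le0.01$, the instance is admissible, and $\Delta^4\le\varepsilon^2A^{-2m}$. Hence $\chi^2\le C\varepsilon^20.82^m=C|\varepsilon|^{2+\gamma}$ for an absolute $\gamma>0$.

Choose the smallest $m$ with $nC|\varepsilon|^{2+\gamma}\le1/16$. By Pinsker's inequality, the samples under $+\varepsilon$ and $-\varepsilon$ are each within $0.18$ of the null in total variation. Their score gaps differ by at least $4|\varepsilon|$. Le Cam's two-point bound gives an error of at least $c\varepsilon^2\ge c\,n^{-2/(2+\gamma)}$. ∎

*Proof of (c).* We adapt the argument of Bonhomme et al. [2023]. Let $\lambda$ be uniform on $\{\frac14,\frac12,1\}$ and let $e^{f^*}=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2,1)$.

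Encode a policy by the products $\kappa_\lambda(x_1,y_1,\dots,x_t)$ of its display probabilities along each history. They satisfy the affine constraints
$$\sum_{x_1}\kappa_\lambda(x_1)=1,\qquad\sum_{x_{t+1}}\kappa_\lambda(\dots,x_t,y_t,x_{t+1})=\kappa_\lambda(\dots,x_t),$$
and every positive solution encodes a policy. The law of the log is $A_\varepsilon\kappa$, where $A_\varepsilon$ is a linear map that is continuous in $\varepsilon$. Let $\mathcal K$ be the direction space of the constraints. Each $A_\varepsilon$ sends $\mathcal K$ into the space of signed measures of mass zero.

We claim that this map is onto at $\varepsilon=0$. Otherwise some nonconstant function of the log has the same mean under all policies. Let $t$ be the last step on which it depends. Change the uniform policy at one value of $\lambda$ and one history of length $t-1$. Given that history and $x_t=x$, the mean of the function has the form $a_x+a'_xp_x(\lambda)$, where $p_x(\lambda)$ is the click probability. This mean must be free of $x$ for all three values of $\lambda$.

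Now $p_2=p_1$, and the points $(p_1,p_3)=(\frac19,\frac15),(\frac15,\frac13),(\frac13,\frac12)$ are not collinear. So all $a'_x$ vanish and all $a_x$ agree. The function then does not depend on step $t$, a contradiction.

By continuity, $A_\varepsilon|_{\mathcal K}$ has a uniformly bounded right inverse for small $|\varepsilon|$. With $\kappa^0$ the uniform policy, we can therefore solve $A_\varepsilon\kappa^\varepsilon=A_0\kappa^0$ with $\kappa^\varepsilon\in\kappa^0+\mathcal K$ and $\kappa^\varepsilon\to\kappa^0$. For small $\varepsilon>0$, the instances $\pm\varepsilon$ satisfy Assumption 2 and have the same law. ∎

Table 1 collects the results. The class used in part (a) has $\log|\mathcal H|\asymp M$, so the term $\log|\mathcal H|/n$ in Theorem 2 cannot be improved in general either.

| Recorded for each user | Worst case over recommenders |
|---|---|
| Any fixed number of impressions | Order not identified ($M=3$) |
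| One block | Error at least $c\,n^{-(1-\alpha)}$ ($M=2$) |
| Two blocks | Error of order $M/n$ for $n\ge M\ge2$, attained in one pass |

*Table 1: What can be learned from $n$ users in the setting of this section.*

**Compared Approaches.**

- *Conditional logit* [Andersen, 1970; Chamberlain, 1980] removes the intercept with two impressions, and Frederiksen et al. [2007] treat discrete-time spells. These methods take the covariates to be strictly exogenous, which excludes a reactive recommender.
- *Logit with feedback.* The negative results of Bonhomme et al. [2023; 2025] concern panels of fixed length; see also Bonhomme [2025], and Shin [2025] for Markov feedback. With a binary covariate, Bonhomme et al. [2023] show that the sign of the effect is identified. Part (c) shows that this fails with three items. Bias corrections [Fernández-Val, 2009] require the panel length to grow.
- *Multiplicative models* admit feedback-robust moments [Chamberlain, 2022; Al-Sadoon et al., 2017]. The closest antecedent of our work is the continuous-time proportional hazards model with several spells [Woutersen, 2000; Bonhomme et al., 2025], where integrated hazards are exponential variables. Logistic hazards are not proportional, and our covariates may react at every step of a spell. Identity (4) takes the place of that exponential structure.
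- *Propensity weighting* [Schnabel et al., 2016] needs the display probabilities. Here they are unknown and depend on a latent variable.

**Origin of the Tools.** Stopping at a fixed number of successes is the inverse sampling of Haldane [1945]. Cancelling a logistic score by outcome-dependent subsampling is the idea behind local case-control sampling [Fithian and Hastie, 2014]. The keys are those of priority sampling [Duffield et al., 2007]. The tournament follows estimation by tests [Baraud et al., 2017], and $\Phi$ is a smoothed seminorm in the spirit of Chen et al. [2020]. Theorem 4 combines forward differencing [Arellano and Bover, 1995] with a positivity argument familiar from temporal-difference learning [Tsitsiklis and Van Roy, 1997].

## 4 Conclusion

In a logistic click model with unobserved user intercepts, the way sessions are cut decides what can be learned under feedback. No fixed number of impressions identifies the ranking in the worst case, and one block does not give the parametric rate. Two completed blocks give an exactly fair label. This yields identification under connectivity and, under overlap, optimal rates in closed loop with tolerance to bots.

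The analysis covers one latent scalar per round, and so does not cover the latent user embeddings of `SAROS`. Departures in the middle of a round are charged as corruption, and our constants grow exponentially with $R$. The exact exponent for one block remains open, as does an efficient method for general linear scores that uses only two blocks.

## References

- M. Al-Sadoon, T. Li and M. H. Pesaran. Exponential class of dynamic binary choice panel data models with fixed effects. *Econometric Reviews*, 2017.
- E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B*, 1970.
- M. Arellano and O. Bover. Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics*, 1995.
- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.
- S. Bonhomme. Back to feedback: dynamics and heterogeneity in panel data. arXiv:2512.17576, 2025.
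- S. Bonhomme, K. Dano and B. S. Graham. Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733, 2023.
- S. Bonhomme, K. Dano and B. S. Graham. Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569, 2025.
- A. Burashnikova, Y. Maximov, M. Clausel, C. Laclau, F. Iutzeler and M.-R. Amini. Learning over no-preferred and preferred sequence of items for robust recommendation. *JAIR*, 2021 (arXiv:2012.06910); extended abstract, 2022.
- G. Chamberlain. Analysis of covariance with qualitative data. *Review of Economic Studies*, 1980.
- G. Chamberlain. Feedback in panel data models. *Journal of Econometrics*, 2022.
- Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.
- N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 2007.
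- I. Fernández-Val. Fixed effects estimation of structural parameters and marginal effects in panel probit models. *Journal of Econometrics*, 2009.
- W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 2014.
- A. Frederiksen, B. E. Honoré and L. Hu. Discrete time duration models with group-level heterogeneity. *Journal of Econometrics*, 2007.
- J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.
- T. Schnabel, A. Swaminathan, A. Singh, N. Chandak and T. Joachims. Recommendations as treatments: debiasing learning and evaluation. *ICML*, 2016.
- S. Shin. Sufficient statistics for Markovian feedback processes and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816, 2025.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
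- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- T. Woutersen. Unpublished dissertation, Chapter 1, 2000; as described by Bonhomme et al. [2025].
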